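# When an Arbitrarily Small Cognitive Gap Destroys Equilibrium in Generic Epistemic Signaling Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic signaling games model cyber deception between players who need not share a prior. For finite signaling games with generic payoffs, we determine when a measurable perfect Bayesian equilibrium is guaranteed to exist. Either one exists on every type structure, or for every $\delta>0$ there is a type structure, with a continuum of types and two priors that agree within a factor $e^\delta$, on which even ex ante approximate equilibria fail to exist. An explicit condition on the payoffs decides between the two cases. A generic adversarial game is in the first case only if the defender can ignore her beliefs altogether. Otherwise its worst-case unavoidable regret is zero under a common prior and of exact order $\delta$ under a small gap $\delta$. The honeypot game of Sasahara and Sandberg is in the second case for every normalized disguise cost strictly between zero and one.

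## I. INTRODUCTION

Whether a disguised honeypot works depends on what the attacker believes. Signaling games are a standard model of this interaction [2], [3], and risk is usually assessed at a perfect Bayesian equilibrium (PBE). Sasahara and Sandberg [1] pointed out that the traditional model makes the attacker's belief public. To evaluate the risk caused by cognitive gaps, they placed the game on a Mertens–Zamir type structure [4]. They analyzed the case in which the attacker has two possible beliefs and the defender's belief is public. The appeal of the Mertens–Zamir model, however, is that it represents *every* asymmetry of recognition. To use it in that generality, one must know that there is an equilibrium to assess.

Bayesian equilibria are known to exist when beliefs are dominated by a product measure [6], when the game is supermodular [7], and, in the ex ante sense, when it is zero-sum with a common prior [8]. In general they may not exist [9], [10], even on the universal type structure [11]. Hellman and Levy [12] identify the responsible knowledge structures in the purely atomic case. The strongest counterexamples, due to Simon and Tomkowicz [13], [14], exclude ex ante approximate equilibria. These examples use specially designed payoffs that are not zero-sum. They do not tell us whether a given game is affected, or whether existence in adversarial games survives a slight disagreement between the priors.

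We answer both questions for finite signaling games with generic payoffs (Assumption 1). The payoffs are fixed throughout, and only beliefs vary.

1. Theorem 1 characterizes the games that have a PBE on every type structure. Every other game loses even its approximate equilibria on some type structure whose priors are arbitrarily close. Guaranteeing existence near the common prior is therefore as demanding as guaranteeing it on the whole Mertens–Zamir space.
2. Theorem 2 quantifies the failure for adversarial games. Unless the defender has an equilibrium strategy that ignores her beliefs, a small gap $\delta$ forces regret of exact order $\delta$ in the worst case. This applies to the game of [1] whenever the normalized cost lies in $(0,1)$.

The proofs borrow several ideas. Existence uses monotone iteration as in [7]. The final obstruction is the parity rule of [13], with random thresholds as in [14]. Enforcing a linear constraint by high-stakes matching pennies is a familiar device from [15]. Reproducing prescribed beliefs under a common prior is in the spirit of [16], and our closure conditions are relatives of those in [17], [18]. The new step is to make an arbitrary offending game enforce the parity rule through an arbitrarily small difference between the priors.

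Sec. II recalls the model, Sec. III states and interprets the results, and Sec. IV concludes. All proofs are collected in the Appendix.

## II. BRIEF REVIEW: EPISTEMIC SIGNALING GAMES

### A. Example: The Honeypot Game

In [1], the system is legitimate ($\theta_0$) or a honeypot ($\theta_1$). The defender, who is the sender, knows this attribute and shows a message $m_0$ or $m_1$. The attacker, who is the receiver, then intrudes ($a_0$) or withdraws ($a_1$).

At $\theta_i$ the attacker strictly prefers $a_i$, and her utility does not depend on the message. The defender gains $\Delta>0$ if the attacker chooses $a_{1-i}$ instead. She pays $C>0$ for the deceptive message $m_{1-i}$. The normalized cost is $C'=C/\Delta$.

### B. Game Model on a Type Structure

A *game* consists of finite sets $\Theta$, $M$, $A$ of attributes, messages and actions, and utilities $u^{\rm s},u^{\rm r}:\Theta\times M\times A\to[0,1]$. The range $[0,1]$ is only a normalization. The following assumption is in force throughout.

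**Assumption 1 (genericity).**

- (G1) For each $\theta$, the numbers $u^{\rm s}(\theta,m,a)$, $(m,a)\in M\times A$, are distinct.
- (G2) For each $(\theta,m)$, the numbers $u^{\rm r}(\theta,m,a)$, $a\in A$, are distinct.
- (G3) For each $m$ and $\theta\ne\theta'$, no three of the points $(u^{\rm r}(\theta,m,a),u^{\rm r}(\theta',m,a))$, $a\in A$, are collinear.

This excludes a closed null set of payoffs, which contains the cheap-talk games. The honeypot game satisfies the assumption when $C'\neq1$.

A *type structure* consists of standard Borel spaces $S$ and $R$ of sender and receiver types, a Borel attribute map $\theta:S\to\Theta$, and Borel belief kernels $\pi^{\rm s}(dr|s)$ and $\pi^{\rm r}(ds|r)$. There is a *universal* type structure, into which every type structure maps by Borel maps that preserve attributes and beliefs [4], [5].

A *plan* is an element $y\in\Delta(A)^M$. It is *admissible* if each $y(\cdot|m)$ is a best response, after $m$, to some belief on $\Theta$. A *profile* $\sigma$ assigns, in a Borel manner, a mixed message $\sigma^{\rm s}(\cdot|s)$ to each $s$ and an admissible plan $\sigma^{\rm r}(\cdot|\cdot,r)$ to each $r$. In the honeypot game every plan is admissible.

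Under a profile, the types hold the forecasts
$$
y_s(a|m)=\int\sigma^{\rm r}(a|m,r)\,\pi^{\rm s}(dr|s),\qquad 
\nu_r(\theta,m)=\int_{\theta(s)=\theta}\sigma^{\rm s}(m|s)\,\pi^{\rm r}(ds|r).
$$
Put $U_\theta(m,y)=\sum_a y(a|m)u^{\rm s}(\theta,m,a)$ and $W_m(a,\nu)=\sum_\theta\nu(\theta,m)u^{\rm r}(\theta,m,a)$. The *regrets* are
$$
\begin{aligned}
\rho^{\rm s}(s)&=\max_mU_{\theta(s)}(m,y_s)-\sum_m\sigma^{\rm s}(m|s)U_{\theta(s)}(m,y_s),\\
\rho^{\rm r}(r)&=\sum_m\Big[\max_aW_m(a,\nu_r)-\sum_a\sigma^{\rm r}(a|m,r)W_m(a,\nu_r)\Big].
\end{aligned}
$$

**Definition 1.** A PBE is a profile under which every type has zero regret.

This is the solution concept of [1]. Zero regret gives optimality under Bayes' rule on the path, and admissibility supplies the off-path beliefs.

## III. EQUILIBRIA UNDER A SMALL COGNITIVE GAP

### A. Measuring the Asymmetry of Recognition

*Priors* for a type structure are probability measures $P^{\rm s},P^{\rm r}$ on $S\times R$ such that $\pi^{\rm s}$ is a conditional distribution of $P^{\rm s}$ given $s$, and $\pi^{\rm r}$ is a conditional distribution of $P^{\rm r}$ given $r$. They have *cognitive gap at most $\delta$* if
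$$
e^{-\delta}P^{\rm s}\le P^{\rm r}\le e^{\delta}P^{\rm s}.
$$
Gap zero means a common prior. A small gap is a strong form of agreement, since it controls the relative error on every event, however rare.

The *mean regret* of a profile is $\int\rho^{\rm s}dP^{\rm s}+\int\rho^{\rm r}dP^{\rm r}$. Define
$$
\mathcal E(\delta)=\sup\ \inf_\sigma\ (\text{mean regret of }\sigma),
$$
where the supremum is over type structures with priors of gap at most $\delta$. If $\mathcal E(\delta)>0$, then some such structure has no PBE. It does not even have profiles that are arbitrarily close to optimal for all but an arbitrarily small fraction of the types.

### B. Patterns and Their Influence Graphs

A *pattern* is a set $D\subset\Theta\times M$ in which every attribute occurs. It records which attributes may send which messages. Let $D_m=\{\theta:(\theta,m)\in D\}$ and $M_D=\{m:D_m\neq\emptyset\}$. For $m\in M_D$, let $A_m$ be the set of actions that are the unique best response after $m$ to some belief on $D_m$. Put
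$$
L_\theta=\max_{m\in M_D}\min_{a\in A_m}u^{\rm s}(\theta,m,a),\qquad 
B_\theta=\Big\{m\in M_D:\max_{a\in A_m}u^{\rm s}(\theta,m,a)\ge L_\theta\Big\}.
$$
Let $m_\theta\in B_\theta$ be the message attaining $L_\theta$. By (G1),
$$
\min_{a\in A_m}u^{\rm s}(\theta,m,a)<L_\theta<\max_{a\in A_m}u^{\rm s}(\theta,m,a)\quad\text{for }m\in B_\theta\setminus\{m_\theta\}.\tag{1}
$$

**Definition 2.** A pattern $D$ is *closed* if the following hold.

- (C1) $(\theta,m)\in D$ whenever $m\in B_\theta$.
- (C2) The elements $\mathbf a\in\prod_{m\in M_D}A_m$ extend to admissible plans $y^{\mathbf a}$ such that, for every $\theta$ and every $y\in{\rm conv}\{y^{\mathbf a}\}$, some message in $M_D$ maximizes $U_\theta(\cdot,y)$ over $M$.

Condition (C2) says that unused messages can be deterred. The pattern $\Theta\times M$ is always closed.

The *influence graph* of $D$ has two kinds of nodes, each a choice between two options.

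- A *switch* $(\theta;m^+,m^-)$ is a pair of distinct messages in $B_\theta$.
- A *wall* $(m;a^+,a^-)$ is a pair of distinct actions that is exactly the set of best responses after $m$ to some belief on $D_m$.

Each pair is listed once. An *orientation* decides which of its options is called $+$.

A switch $e=(\theta;m^+,m^-)$ and a wall $e'=(m;a^+,a^-)$ are *adjacent* if $m\in\{m^+,m^-\}$. Let $\iota=1$ if $m=m^+$ and $\iota=-1$ if $m=m^-$, and define
$$
\begin{aligned}
J(e,e')&=\tfrac{\iota}{2}\,[u^{\rm s}(\theta,m,a^+)-u^{\rm s}(\theta,m,a^-)],\\
J(e',e)&=\tfrac{\iota}{2}\,[u^{\rm r}(\theta,m,a^+)-u^{\rm r}(\theta,m,a^-)].
\end{aligned}
$$
These numbers are nonzero. The value $J(e,e')$ measures how play of $+$ at $e'$ changes the incentive to play $+$ at $e$.

**Definition 3.** A pattern is *coherent* if some orientation makes all values of $J$ positive. It is *deceptive* if $J(e,e')J(e',e)<0$ for some adjacent pair.

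In a deceptive pattern, a sender with a real choice of message would like the receiver to take the wrong side of a wall. A deceptive pattern is never coherent.

### C. Equilibrium Analysis

We begin with the two halves of the characterization.

**Lemma 1.** If $D$ is closed and coherent, then every type structure has a PBE in which each sender type $s$ sends a pure message in $B_{\theta(s)}$.

**Lemma 2.** If no closed pattern is coherent, then $\mathcal E(\delta)>0$ for every $\delta>0$. If every closed pattern is deceptive, then there is $k>0$, depending only on the game, such that $\mathcal E(\delta)\ge k\delta$ for all $\delta\in(0,1]$.

**Theorem 1.** Under Assumption 1, the following are equivalent.

1. Some closed pattern is coherent.
2. Every type structure has a PBE.
3. The universal type structure has a PBE.
4. $\mathcal E(\delta)=0$ for some $\delta>0$.

Statement 4 relaxes statement 2 in three ways: the priors almost agree, optimality is approximate, and it is required only on average. The theorem shows that these relaxations admit no additional game.

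The situation at $\delta=0$ is different. Call a game *adversarial* if
$$
u^{\rm s}(\theta,m,a)=c(\theta,m)-k_\theta\,u^{\rm r}(\theta,m,a)
$$
for some function $c$ and constants $k_\theta>0$. This class contains all zero-sum games and the honeypot game.

**Lemma 3.** If the game is adversarial, or if $u^{\rm s}=u^{\rm r}$, then $\mathcal E(\delta)\le e^\delta-1$ for all $\delta\geq0$. An adversarial game with a common prior has a profile of mean regret zero.

Call a game *belief-free* if there is a map $f:\Theta\to M$ such that every type structure has a PBE in which each type $s$ sends $f(\theta(s))$.

**Theorem 2.** For an adversarial game satisfying Assumption 1, exactly one of the following holds.

1. The game is belief-free, and $\mathcal E\equiv0$.
2. The universal type structure has no PBE, and there is $k>0$ such that
$$
k\delta\le\mathcal E(\delta)\le2\delta\qquad\text{for all }\delta\in[0,1].
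$$

The honeypot game is in the first case if $C'>1$ and in the second if $0<C'<1$.

Thus a generic adversarial game is guaranteed an equilibrium only when the defender's recognition can be made irrelevant to her behavior.

Two mechanisms explain why a small gap suffices. In a deceptive pattern, the conflict of interest can hold two types in an exact tie under the common prior. The difference between the priors then breaks the tie, and so a perturbation of size $\delta$ controls their behavior completely. In a pattern that is incoherent but not deceptive, the gap lets each type in a chain weigh her predecessor slightly more than her successor. A long chain turns this slight bias into almost one-way influence. Either mechanism can impose a parity rule that no measurable behavior satisfies, even approximately.

The second mechanism operates even under common interests. Take $u^{\rm s}=u^{\rm r}$ generic, with two actions. For each message, include two attributes that strictly prefer this message whatever the responses are, and that call for different actions. Add an attribute $\theta^*$ whose payoff intervals for the different messages have a common interior point. In every closed pattern, $A_m=A$ for all $m$, $B_{\theta^*}=M$, and the other sets $B_\theta$ are singletons.

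With two messages the influence graph is a path and the pattern is coherent. A PBE then always exists, although the message of $\theta^*$ depends on her belief. With three messages coherence fails, by the first step in the proof of Lemma 1. Hence $\mathcal E(0)=0<\mathcal E(\delta)$ for every $\delta>0$.

## IV. CONCLUSION

We have characterized the generic finite signaling games that have a PBE under every asymmetry of recognition. All others can lose approximate equilibrium under an arbitrarily small cognitive gap, and for adversarial games the worst-case unavoidable regret is linear in the gap. The offending type structures have a continuum of types, so existence in finite models such as that of [1] is unaffected. Cheap-talk games, the best constant $k$, and the exact order of $\mathcal E$ under common interests are not settled here.

## APPENDIX

### A. Proof of Lemma 1

We first record a fact about walls. Let $m\in M_D$ with $|D_m|\ge2$, and regard the receiver's forecast at $m$ as a vector in $\mathbb R_+^{D_m}$. By (G2) and (G3), two actions tie on a hyperplane and three actions tie on a subspace of codimension two.

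Take two vectors that have unique best responses, and translate both by the same small generic positive vector. Their best responses are unchanged. The segment between them now lies in no tie hyperplane and misses all triple ties. Along it, the best response therefore changes finitely often, each time across a wall. In particular, there is a wall at $m$ whenever $|A_m|\ge2$.

*Ordering the messages.* Orient the graph so that $J>0$. Say that $(\theta,m)$ is *live* if $m\in B_\theta$, $|B_\theta|\ge2$ and $|A_m|\ge2$. For a live pair, all switches of $\theta$ containing $m$ are adjacent to a common wall at $m$. They therefore give $m$ the same sign $\iota(\theta,m)$, and at every wall $(m;a^+,a^-)$,
$$
\iota(\theta,m)\,[u^i(\theta,m,a^+)-u^i(\theta,m,a^-)]>0,\qquad i={\rm s},{\rm r}.\tag{2}
$$
Two live messages of $\theta$ share a switch, so their signs are opposite. Hence $\theta$ has at most two live messages. By (1), only $m_\theta$ can fail to be live in $B_\theta$. Order $B_\theta$ with a message of sign $-1$ lowest, a message of sign $+1$ highest, and a non-live message between them.

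*Monotone responses.* Fix one attribute in each $D_m$. For $\nu\in\mathbb R_+^{D_m}$, let $\beta_m(\nu)$ be the best response to $\nu$ with the highest $u^{\rm r}$ at that attribute. It becomes the unique best response when a small weight is added to that attribute, so $\beta_m(\nu)\in A_m$.

Suppose that $\iota(\theta,m)(\nu'(\theta)-\nu(\theta))\ge0$ when $(\theta,m)$ is live, and that $\nu'(\theta)=\nu(\theta)$ otherwise. Add the small weight to both vectors and apply the fact above. By (2) for the receiver, each wall on the way from $\nu$ to $\nu'$ is crossed from $a^-$ to $a^+$. By (2) for the sender,
$$
\iota(\theta,m)\,[u^{\rm s}(\theta,m,\beta_m(\nu'))-u^{\rm s}(\theta,m,\beta_m(\nu))]\ge0\quad\text{for live }(\theta,m).\tag{3}
$$

*Iteration.* Let $f^0(s)$ be the lowest message in $B_{\theta(s)}$. Given a pure sender strategy $f^n$, let $\nu_r^n$ be the resulting forecast, which is supported on $D$ by (C1). Put $a^n_m(r)=\beta_m(\nu^n_r(\cdot,m))$. Let $f^{n+1}(s)$ be the highest message that is optimal within $B_{\theta(s)}$ against these responses. All these maps are Borel.

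Clearly $f^1\ge f^0$. Suppose that $f^{n+1}\ge f^n$. By (3), passing from $a^n$ to $a^{n+1}$ weakly raises the payoff of a message of sign $+1$ and weakly lowers that of a message of sign $-1$. When $|B_\theta|\geq 2$, the payoff of a non-live message is constant. Hence $f^{n+2}\ge f^{n+1}$.

Each sequence $f^n(s)$ is therefore eventually constant, with limit $f(s)$. So is each sequence $a^n_m(r)$. Indeed, if some $(\theta,m)$ is live, this follows from (3) and (G1). Otherwise $A_m$ is a singleton or the forecast at $m$ never changes. Call the limit $\mathbf a(r)$.

By dominated convergence, $\mathbf a(r)$ is a best response to $f$, and $f(s)$ is optimal within $B_{\theta(s)}$ against $\mathbf a$. Messages in $M_D\setminus B_\theta$ pay less than $L_\theta$, so $f(s)$ is optimal within $M_D$. Give type $r$ the admissible plan $y^{\mathbf a(r)}$. By (C2), $f(s)$ is then optimal within $M$. ∎

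### B. Extracting a Closed Pattern

Identify a mixed message of attribute $\theta$ with a distribution on $\{\theta\}\times M$. Let $X_\theta$ be a nonempty compact set of such distributions, and put $X=\bigcup_\theta X_\theta$. Let $Y$ be a nonempty compact set of admissible plans. Suppose that

- (P1) for every $\theta$ and $y\in{\rm conv}\,Y$, some element of $X_\theta$ is a best response to $y$;
- (P2) for every $\nu\in{\rm conv}\,X$, some element of $Y$ has zero regret against $\nu$.

Let $M_X$ be the set of messages used by some element of $X$. Let $D$ be the set of pairs $(\theta,m)$ whose point mass lies in $X$.

**Lemma 4.** The set $D$ is a closed pattern. Moreover, there is $\gamma\in(0,1)$ such that the following hold for all $|t|\le\gamma$.

(a) For each switch $(\theta;m^+,m^-)$, there is $y\in{\rm conv}\,Y$ at which $U_\theta(m^+,y)-U_\theta(m^-,y)=t$ and $m^+$ beats every message in $M_X\setminus\{m^+,m^-\}$ by at least $\gamma$.

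(b) For each wall $(m;a^+,a^-)$, there is $\nu\in{\rm conv}\,X$ at which $W_m(a^+,\nu)-W_m(a^-,\nu)=t$ and $a^+$ beats every action outside $\{a^+,a^-\}$ by at least $\gamma$. At each $m'\in M_D\setminus\{m\}$, one action, independent of $t$, beats all others by at least $\gamma$.

*Proof.* Enumerate the attributes and choose $x_j\in{\rm conv}\,X_{\theta_j}$ of maximal support. Let $\nu^0$ be proportional to $\sum_j\lambda^jx_j$. For small $\lambda>0$, the posterior after each $m\in M_X$ is close to a point mass. By (G2) it has a unique best response $a^0_m$. By (P2), some plan in $Y$ is thus pure on $M_X$.

If $y\in Y$ is pure on $M_X$, then (G1) gives each $\theta$ a unique best message in $M_X$. By (P1),
$$
\text{this message is paired with }\theta\text{ in }D.\tag{4}
$$
Hence $D$ is a pattern.

Every distribution on $D$ lies in ${\rm conv}\,X$. Given $\mathbf a\in\prod_{m\in M_D}A_m$, choose such a distribution that makes each $a_m$ uniquely optimal, and mix in a little of $\nu^0$. Then (P2) provides $y^{\mathbf a}\in Y$ that plays $\mathbf a$ on $M_D$ and plays $a_m^0$ at each $m\in M_X\setminus M_D$.

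Fix $\theta$, and apply (4) to the $\mathbf a$ that is worst for $\theta$ at every message. The best message lies in $M_D$, so it is $m_\theta$. Thus $(\theta,m_\theta)\in D$, and
$$
u^{\rm s}(\theta,m,a^0_m)<L_\theta\quad\text{for }m\in M_X\setminus M_D.\tag{5}
$$
For any other $m\in B_\theta$, change $a_m$ to the action in $A_m$ that is best for $\theta$. Then (1) and (4) give $(\theta,m)\in D$. This proves (C1). Against any mixture of the $y^{\mathbf a}$, some optimal message lies in $M_X$ by (P1), and it lies in $M_D$ by (5). This proves (C2).

For (a), product mixtures of the $y^{\mathbf a}$ let the payoffs of the messages in $M_D$ vary independently over their intervals. Hold all of them except those of $m^\pm$ at their minima. If one of $m^\pm$ is $m_\theta$, hold it at $L_\theta$ and vary the other around $L_\theta$. Otherwise vary both around a level slightly above $L_\theta$. By (1), (5) and (G1), this gives (a) for small $\gamma$.

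For (b), choose a distribution on $D$ whose posterior at $m$ defines the wall and whose other posteriors have unique best responses. The difference $u^{\rm r}(\theta,m,a^+)-u^{\rm r}(\theta,m,a^-)$ is never zero and has posterior mean zero. It therefore takes both signs on $D_m$. Mixing in a small point mass of either sign gives every small $t$ and preserves the strict comparisons. ∎

### C. The Parity Rule

Attach independent labels to the vertices of the infinite rooted binary tree. Each label consists of a fair sign and an independent uniform variable on $[-\frac12,\frac12]$. Let $(\Omega,\mathbb P)$ be the resulting probability space. Write $(\xi,\tau)$ for the root label and $T_1\omega,T_2\omega$ for the two labeled subtrees. These objects are independent, and each subtree has law $\mathbb P$.

Set ${\rm sgn}\,0=1$ and
$$
b_j=\xi+\tau+2(2-j),\qquad j=1,2,3.
$$
For $f_1,f_2\in\{\pm1\}$, checking the four possible values of $f_1+f_2+\xi$ gives
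$$
|f_1+f_2+b_j|\ge\tfrac12,\qquad\sum_{j=1}^3(-1)^{j+1}{\rm sgn}(f_1+f_2+b_j)=\xi f_1f_2.\tag{6}
$$

The next lemma is essentially from [13]. We include a short proof.

**Lemma 5.** Every measurable $\Phi:\Omega\to\{\pm1\}$ violates the rule $\Phi=\xi\,(\Phi\circ T_1)(\Phi\circ T_2)$ with probability greater than $1/64$.

*Proof.* Otherwise the two sides differ by at most $1/4$ in $L^2$. Let $z_n$ be the $L^2$ norm of the conditional expectation of $\Phi$ given the labels of depth less than $n$. Independence gives $z_0\le1/4$ and $z_{n+1}\le z_n^2+1/4$. Thus $z_n\le1/2$ for all $n$. Martingale convergence gives $z_n\to1$, a contradiction. ∎

### D. Embedding Circuits in a Type Structure

A *circuit* over a closed pattern consists of finitely many roles and links.

- A *role* $v$ is labeled by an oriented node $e(v)$ and carries Borel functions $b_v,h_v:\Omega\to[-4,4]$. The sender owns it if $e(v)$ is a switch, and the receiver owns it otherwise. A sender role has the attribute of its switch.
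- A *link* $\ell=(u,T,v)$ joins roles with adjacent labels, where $T\in\{{\rm id},T_1,T_2\}$. It has a weight $w_\ell>0$ and *tilts* $h_{\ell,u},h_{\ell,v}\in[-1,1]$.

Suppose that a circuit $\mathcal C_D$ has been chosen for every closed pattern $D$. We do not know in advance which pattern an approximate equilibrium will select. We therefore build one type structure containing suitably tuned copies of all these circuits.

*Construction.* We construct $S$, $R$ and finite measures $Q^{\rm s}_\kappa,Q^{\rm r}_\kappa$ on $S\times R$ in stages, simultaneously for all $\kappa\in[0,1/5]$. We use three terms.

- An *atom* is a type that is added on its own.
- A *block* is a sender atom, or the set of all sender types of one attribute in one circuit copy. Its reference distribution is the point mass in the first case. In the second, it is a uniform role together with $\omega\sim\mathbb P$.
- An *anchor* for the sender is a finite rational mixture of receiver atoms. An anchor for the receiver is a finite rational mixture of reference distributions of blocks.

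Stage $0$ puts unit mass on one pair of atoms. Stage $N\ge1$ performs one of the following operations, using anchors from earlier stages. All masses that it adds are multiplied by a scale $\mu_N>0$.

1. Add a receiver atom, or a sender atom of a chosen attribute. Add the product of its point mass and a chosen anchor to both measures.

2. Choose $D$, a rational $\eta>0$, and two anchors $\alpha_v^\pm$ for each role of $\mathcal C_D$. Add new types $(v,\omega)$, $\omega\in\Omega$, and the following measures.
   - For each link $\ell=(u,T,v)$, add the law of the pair $(u,T\omega),(v,\omega)$. Its mass is $\eta w_\ell(1+\kappa h_{\ell,u})$ in the measure of the owner of $u$, and $\eta w_\ell(1+\kappa h_{\ell,v})$ in that of the owner of $v$.
   - For each role and each sign, add the product of $\alpha_v^\pm$ and a measure on $\{v\}\times\Omega$. The latter has density $\frac12\pm\frac1{16}(b_v+\kappa h_v)$ for the owner of $v$, and density $\frac12\pm\frac1{16}b_v$ for the other player.

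Only countably many operations are available after each stage. We can thus schedule them so that every operation that ever becomes available is performed infinitely often.

Put $Q=Q_0^{\rm s}=Q_0^{\rm r}$. Choose the scales so that the stages after $N$ have total $Q$-mass at most $\mu_N/N$. By construction,
$$
(1-\kappa)Q\le Q^i_\kappa\le(1+\kappa)Q,\qquad i={\rm s},{\rm r}.
$$
Normalize the two measures and take their conditional distributions as beliefs. This defines a type structure $\mathcal T_\kappa$ with gap at most $2\log\frac{1+\kappa}{1-\kappa}\le5\kappa$.

For functions on $\Omega$, the symbol $o(1)$ will denote a uniformly bounded sequence tending to zero in probability. Seen from a role $v$, let $E_\ell g=g\circ T$ if $\ell=(u,T,v)$, and let $(E_\ell g)(\omega')=\mathbb E[g(\omega)\mid T\omega=\omega']$ if $\ell=(v,T,u)$. Both operations preserve bounds and $o(1)$ terms.

**Lemma 6.** Let $\kappa_n\in(0,1/5]$, and let $\sigma_n$ be profiles on $\mathcal T_{\kappa_n}$ with mean regret $o(\kappa_n)$. After passing to a subsequence, there are a closed pattern $D$ and constants $K(e,e')$ with the following property.

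For every $\zeta>0$ and all real numbers $c_v$ indexed by the roles of $\mathcal C_D$, there are measurable $x_v:\Omega\to[-1,1]$ and $\Gamma_v:\Omega\to\mathbb R$, depending on $n$, such that:

(a) For every fixed $\lambda>0$, we have $x_v={\rm sgn}\,\Gamma_v+o(1)$ on the event $|\Gamma_v|\ge\lambda\kappa_n$.

(b) With $u$ denoting the other role of the link $\ell$,
$$
\Gamma_v=\hat c_v+\hat d_v(b_v+\kappa_nh_v)+\sum_{\ell\ni v}w_\ell(1+\kappa_nh_{\ell,v})\,E_\ell\,g_{e(v),u}.\tag{7}
$$
Here $g_{e,u}=J(e,e(u))\,x_u+K(e,e(u))+o(1)$, and this function depends on $v$ only through its label $e$.

(c) For large $n$, the numbers $\hat c_v$ and $\hat d_v$ are within $\zeta$ of $c_v$ and $1$, respectively. They coincide for roles having the same label and the same $c_v$.

*Proof.* By a diagonal argument, assume that the plan of every receiver atom and the average mixed message of every block converge. Let $Y$ and $X$ be the closures of the respective sets of limits.

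Every atom, and every role of every copy, has prior probability bounded below uniformly in $\kappa$. Its average regret is therefore $o(\kappa_n)$.

An atom added at stage $N$ has a belief within $1/N$ of its anchor in total variation. The limiting forecasts generated by anchors are dense in ${\rm conv}\,Y$ and ${\rm conv}\,X$, respectively, and each anchor is used at arbitrarily late stages. Thus $X_\theta$ and $Y$ contain arbitrarily good responses to all these forecasts. Compactness gives (P1) and (P2). Take $D$ and $\gamma$ from Lemma 4.

*Choice of a copy.* Choose a rational $\eta>0$ with $\eta(|c_v|+8)\le\gamma$ for all $v$ and $2\eta\sum_\ell w_\ell\le\gamma/4$. For each role, take the two forecasts given by Lemma 4 for $t=\eta(c_v\pm8)$. Choose anchors $\alpha_v^\pm$ that approximate them so well that, for large $n$, all payoff differences are accurate within $\min(\gamma/4,\eta\zeta/2)$. Use the same anchors for roles with the same label and the same $c_v$. Select a copy with these parameters at a stage $N$ with $1/N\le\min(\gamma/4,\eta\zeta/2)$.

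In units of $\mu_N$, the unnormalized belief of a type in this copy has three parts:

- mass $1$ on its two anchors;
- mass at most $\gamma/4$ on its links;
- mass at most $1/N$ on later stages.

The last part is the same throughout a block, and is zero for receiver roles.

*Only the two options matter.* The first part gives each strict comparison in Lemma 4 a margin of $3\gamma/4$. The other parts reduce it by at most $\gamma/2$. The inferior choices in those comparisons are thus played with probability $o(1)$. Messages outside $M_X$ are also played with probability $o(1)$, because the limiting average of each block belongs to $X$.

Up to $o(1)$, each role therefore uses only the two options of its label, and a receiver role plays fixed actions at the other messages in $M_D$. Let $x_v(\omega)$ be the probability that $(v,\omega)$ plays $+$, minus the probability that it plays $-$. Let $g_{e,u}(\omega)$ be the payoff advantage of $+$ over $-$ at $e$ against the type $(u,\omega)$. By the definition of $J$, it has the form stated in (b). The constant $K$ depends only on the labels and on the fixed actions of Lemma 4(b).

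*Incentives.* Let $\eta\Gamma_v(\omega)$ be the advantage of $+$ over $-$ under the unnormalized belief of $(v,\omega)$. If $t^\pm$ are the advantages against the two anchors, the anchors contribute
$$
\tfrac12(t^++t^-)+\tfrac1{16}(t^+-t^-)(b_v+\kappa_nh_v).
$$
Later stages contribute a constant of size at most $1/N$, and the links contribute $\eta$ times the sum in (7). This proves (b) and (c).

The unnormalized belief has total mass at most $2$. So the regret of $(v,\omega)$ is at least $\eta|\Gamma_v(\omega)|/2$ times the probability of the worse option. Since the average regret is $o(\kappa_n)$, (a) follows. ∎

### E. Proof of Lemma 2

We give a circuit for each closed pattern that is not coherent, and show that the conclusion of Lemma 6 is impossible for it. Functions $b_v,h_v$ and tilts are zero unless specified.

**Case 1: $D$ is deceptive.** Here the circuit does not depend on $\kappa$, and the sequence $\kappa_n$ is arbitrary. Choose and orient a switch $e$ and a wall $e'$ with $J(e,e')=p>0$ and $J(e',e)=-q<0$.

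There are four pairs of *twin* roles, $F^\pm$ and $G_j^\pm$ for $j=1,2,3$. Each pair has one *referee* role. The roles $F^\pm$ and the referees of the pairs $G_j^\pm$ have label $e$. The other roles have label $e'$.

Join each twin to its referee by a link of weight $1$ with $T={\rm id}$. Add a link $(F^i,T,G_j^l)$ of weight $w=1/100$ for all $i,l\in\{\pm1\}$, all $j$, and all three maps $T$. Specify the perturbation as follows.

- For $T={\rm id}$, the tilt at $F^i$ is $(-1)^{j+1}il$.
- For $T=T_1,T_2$, the tilt at $G_j^l$ is $-il$.
- The role $G_j^l$ has $h_{G_j^l}=2qw\,l\,b_j$.

Apply Lemma 6 with $\zeta=\min(p,q)/100$ and $c_v=-\sum_{\ell\ni v}w_\ell K(e(v),e(u))$. Define
$$
F=\tfrac12(x_{F^+}-x_{F^-}),\qquad G_j=\tfrac12(x_{G_j^+}-x_{G_j^-}).
$$
In (7), the terms without the factor $\kappa_n$ are *identical* for two twins. The terms with this factor are opposite, and the constants $K$ in them cancel on summing over the neighboring twins. For $F^\pm$ and $G_j^\pm$ these terms equal $\pm2\kappa_npwZ_0$ and $\pm2\kappa_nqwZ_j$, respectively, where
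$$
Z_0=G_1-G_2+G_3+o(1),\qquad Z_j=F\circ T_1+F\circ T_2+\hat d_{G_j^+}b_j+o(1).\tag{8}
$$

*The referee balances the twins.* Consider one pair, with values $x_+,x_-$ and referee value $x_0$. Let $J$ be the influence coefficient on a twin and $J'$ that on the referee, so $JJ'<0$.

The referee's incentive is within $\zeta+o(1)$ of $J'(x_++x_-)$. A twin has at most $18$ links of weight $w$, and the quantities in (8) are at most $6+o(1)$ in size. Each twin's incentive is therefore within $|J|/2+o(1)$ of $Jx_0$.

On the event $|x_++x_-|>1/10$, Lemma 6(a) makes $x_0$ approach the sign of $J'(x_++x_-)$. It then makes both twins approach the sign opposite to $x_++x_-$, which is inconsistent. Hence
$$
\mathbb P(|x_++x_-|\le1/10)\to1.\tag{9}
$$

*The gap separates the twins.* Let $Z$ be the quantity in (8) for this pair, and fix $\lambda>0$. If $Z\ge\lambda$, the twins' incentives differ by at least $4\kappa_n|J|w\lambda$. By Lemma 6(a), $x_+=1+o(1)$ or $x_-=-1+o(1)$. With (9), this gives $(x_+-x_-)/2\ge0.9$ outside an event of vanishing probability. The case $Z\le-\lambda$ is symmetric.

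Since $\tau$ is independent of $(\xi,T_1\omega,T_2\omega)$, we have $\limsup_n\mathbb P(|Z_j|<\lambda)\le3\lambda$ for $j=1,2,3$. As $\lambda$ is arbitrary, the following statements hold with probability tending to one, each as a consequence of the preceding ones.

1. Each $G_j$ is within $0.1$ of ${\rm sgn}\,Z_j$.
2. $Z_0$ is within $0.4$ of the odd integer $\sum_j(-1)^{j+1}{\rm sgn}\,Z_j$.
3. $F$ is within $0.1$ of the sign of that integer.
4. With $\Phi={\rm sgn}\,F$, each $Z_j$ is within $0.3$ of $\Phi\circ T_1+\Phi\circ T_2+b_j$.

By (6), $\Phi$ obeys the parity rule with probability tending to one. This contradicts Lemma 5.

**Case 2: $D$ is neither deceptive nor coherent.** Here $\kappa_n=\kappa>0$ is fixed, and the circuit depends on $\kappa$.

Each edge of the influence graph has a sign, namely the common sign of its two coefficients. Reorienting a node reverses the signs of its edges. If every cycle had positive sign product, orienting along a spanning forest would make all edges positive [19]. So there is a cycle $e_0,e_1,\ldots,e_d=e_0$ with negative sign product.

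Extend the indices periodically, and put $p_j=|J(e_j,e_{j-1})|$ and $q_j=|J(e_{j-1},e_j)|$. Reversing the cycle if necessary, assume that $\prod_{j=1}^dq_j/p_j\le1$.

*Wires.* A *wire* between two roles labeled $e_0$ is a chain $v_0,v_1,\ldots,v_H$ with those roles as its ends and new roles in between. The role $v_j$ has label $e_j$, and $H$ is a multiple of $d$. Link $j$ joins $v_{j-1}$ to $v_j$ and has tilt $1$ at $v_j$. All links use the identity except the last, which is $(v_{H-1},T,v_H)$ for a prescribed $T$. The weights are determined by
$$
(1+\kappa)w_Hp_H=1,\qquad w_{j+1}q_{j+1}=(1+\kappa/2)\,w_jp_j\quad(1\le j<H).
$$
The influence of the wire on its source $v_0$ then has size at most
$$
w_1q_1=\frac{(1+\kappa/2)^{-(H-1)}}{1+\kappa}\prod_{j=1}^H\frac{q_j}{p_j}\le(1+\kappa/2)^{-(H-1)}.
$$
Take $H$ large enough to make this at most $10^{-5}$. The *sign* $(-1)^{H/d}$ of the wire can still be prescribed.

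The circuit has four main roles $F,G_1,G_2,G_3$ labeled $e_0$, with $b_{G_j}=b_j$. Two positive wires run from $F$ to each $G_j$, with $T=T_1$ and $T=T_2$. One wire of sign $(-1)^{j+1}$ runs from $G_j$ to $F$, with $T={\rm id}$.

Apply Lemma 6 with $c_v=-\sum_{\ell\ni v}w_\ell(1+\kappa h_{\ell,v})K(e(v),e(u))$. Take $\zeta\le10^{-6}$ smaller than all the numbers $\kappa w_jp_j/4$.

At an inner role $v_j$, the coefficient of the predecessor has size $(1+\kappa)w_jp_j$. It exceeds that of the successor by $\kappa w_jp_j/2>2\zeta$. Suppose that the source has value $\pm1+o(1)$ on some sequence of events. By Lemma 6(a) and induction, every inner role copies this value there, multiplied by the product of the edge signs so far. Whenever $T\omega$ lies in those events, the wire thus contributes its sign times $x_{v_0}(T\omega)$ to $\Gamma_{v_H}(\omega)$, up to $o(1)$.

*The parity rule.* Let $I_j$ be the sum of the terms $\pm x_{v_{H-1}}\circ T$ from the two wires entering $G_j$. Then $\Gamma_{G_j}$ is within $10^{-4}+o(1)$ of $I_j+b_j$. Similarly, $\Gamma_F$ is within $10^{-4}+o(1)$ of the contribution of its three incoming wires.

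Each $I_j$ is a function of $(T_1\omega,T_2\omega)$, so it is independent of $(\xi,\tau)$. The event
$$
\Lambda=\{\,|I_j+b_j|\ge2\cdot10^{-4}\text{ for }j=1,2,3\,\}
$$
therefore has probability at least $1-0.0012$. On $\Lambda$ we have $x_{G_j}={\rm sgn}(I_j+b_j)+o(1)$. Hence $x_F=\Phi+o(1)$ there, where $\Phi$ is the sign of the odd integer $\sum_j(-1)^{j+1}{\rm sgn}(I_j+b_j)$.

If $T_1\omega,T_2\omega\in\Lambda$, then $I_j=\Phi\circ T_1+\Phi\circ T_2+o(1)$. By (6), $\Phi$ violates the parity rule with probability at most $0.0024+o(1)$. This contradicts Lemma 5.

**Completion.** Suppose that no closed pattern is coherent. Since $\mathcal E$ is nondecreasing, it suffices to treat $\delta\in(0,1]$. Put $\kappa=\delta/5$, and build $\mathcal T_\kappa$ from the circuits above. If the infimum of the mean regret on $\mathcal T_\kappa$ were zero, Lemma 6 would apply with $\kappa_n=\kappa$, contradicting Case 1 or Case 2. Thus $\mathcal E(\delta)>0$.

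If every closed pattern is deceptive, one construction serves all $\kappa$. If no constant $k$ existed, there would be numbers $\kappa_n\in(0,1/5]$ and profiles on $\mathcal T_{\kappa_n}$ with mean regret $o(\kappa_n)$. This contradicts Case 1. ∎

### F. Proof of Theorem 1

Lemma 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Composing a PBE of the universal structure with the belief-preserving maps leaves forecasts and regrets unchanged. This gives a PBE on every type structure, so $3\Rightarrow4$. Lemma 2 gives $4\Rightarrow1$. ∎

### G. Proof of Lemma 3

Any receiver strategy can be made admissible without lowering $u^{\rm r}$ at any attribute. Given a mixed action after $m$, maximize $\sum_\theta u^{\rm r}$ over the mixed actions that are at least as good at every $\theta$. A maximizer can be chosen in a Borel manner by the measurable maximum theorem. It is undominated, so by separation it is a best response to some belief.

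For an adversarial game, consider the zero-sum game in which the sender receives $\mathbb E_{P^{\rm s}}[u^{\rm s}/k_\theta]$, with admissibility ignored. The strategy sets are convex and weak-* compact in the $L^\infty$ spaces of the two marginals. The payoff is affine and weak-* continuous in each strategy separately. Sion's minimax theorem [20] gives a saddle point, as in [8].

Choose Borel versions, and make the receiver's strategy admissible. It remains optimal, so the pair remains a saddle point. The sender's mean regret is zero, and the receiver maximizes $\mathbb E_{P^{\rm s}}u^{\rm r}$.

Let $\varphi(s,r)\in[-1,1]$ be the receiver's gain from switching to a Borel best response under her actual beliefs. Then $\int\varphi\,dP^{\rm s}\le0$. Her mean regret is therefore
$$
\int\varphi\,dP^{\rm r}\le\int\Big|\frac{dP^{\rm r}}{dP^{\rm s}}-1\Big|\,dP^{\rm s}\le e^\delta-1.
$$

If $u^{\rm s}=u^{\rm r}$, take strategies within $\varepsilon$ of the supremum of $\mathbb E_{P^{\rm s}}u^{\rm s}$, and make the receiver's strategy admissible. Neither player can gain more than $\varepsilon$ under $P^{\rm s}$. The same comparison bounds the mean regret by $2\varepsilon+e^\delta-1$. ∎

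### H. Proof of Theorem 2

In an adversarial game, every adjacent pair satisfies $J(e,e')J(e',e)<0$. If some closed pattern is not deceptive, its graph has no edges, so it is coherent. By (1), any switch would contain a message $m$ with $|A_m|\ge2$ and would be adjacent to a wall. Thus every $B_\theta$ is a singleton, and Lemma 1 shows that the game is belief-free.

Otherwise every closed pattern is deceptive. Lemmas 2 and 3 give $k\delta\le\mathcal E(\delta)\le e^\delta-1\le2\delta$ on $[0,1]$, and Theorem 1 excludes a PBE on the universal structure. The two alternatives are clearly incompatible.

In the honeypot game with $C'>1$, honest messaging is strictly dominant, so the game is belief-free. Let $0<C'<1$, and suppose that it is belief-free with map $f$. Consider type structures with one receiver type and one sender type for each attribute.

If $f$ separates the attributes, let the receiver's belief have full support. She then identifies the attribute, and either sender gains at least $\Delta-C>0$ by changing her message.

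If $f\equiv m_i$, let the receiver be certain of $\theta_{1-i}$. She answers $m_i$ with $a_{1-i}$. The sender of attribute $\theta_{1-i}$ then pays $C$ and receives her worse action, so she gains by being honest.

Both cases contradict equilibrium. Hence the second alternative holds. ∎
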